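\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\pk}{\mathbf{P}}
\newcommand{\ml}{\mathbf{ML}}
\newcommand{\slc}{\mathbf{SL}}
\newcommand{\thb}{\mathbf{TH}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title[Clone-Robust Weights on Every Metric Space]{Uniformly Clone-Robust Weights\\on Every Metric Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that every metric space carries a weighting function satisfying the five clone-robustness axioms of Berriaud--Wattenhofer in their original form, where the fairness and locality bounds may not depend on the size of the data set. This was known for Euclidean spaces. The weights come from maximizing an entropy attached functorially to overlapping clusters, and they can be computed in polynomial time. When $\delta$-clones enlarge a data set to $n$ points, the odds between two groups at distance $\alpha$ change by a factor of at most $n^{2\delta/\alpha}$, and no symmetric rule achieves a smaller exponent.
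\end{abstract}

\maketitle

\section{Introduction}
Collections used to train and evaluate models are full of near-duplicates. A benchmark may contain many versions of one task, and a preference data set many paraphrases of one answer. A uniform average then rewards whatever has been copied most often. Balduzzi et al.~\cite{balduzzi} gave a method of evaluation that ignores exact copies. Procaccia, Schiffer and Zhang~\cite{psz} treated approximate copies, or {\em clones}, in learning from human feedback, by weighting each alternative with the volume of its Voronoi cell.

Berriaud and Wattenhofer~\cite{bw} turned the choice of weights into an axiomatic problem. They listed five requirements on a rule that weights the finite subsets of a metric space, and proved that these can be met in finite-dimensional Euclidean space. Their construction integrates against Lebesgue measure, and they left general metric spaces open. With Wangsutthitham~\cite{bww} they later gave constructions for arbitrary metric spaces, which average over the radius a weighting of the threshold graph that is insensitive to exact twins. Their graph weightings include ones based on maximal cliques and on entropy. However, a $\delta$-clone in a set of $n$ points can fail to be a twin on a set of radii of length about $n\delta$. Averaging therefore gives estimates that grow with $n$, whereas the fairness and locality axioms of~\cite{bw} allow no dependence on $n$. Remark~\ref{rem:average} shows that this loss is real. To our knowledge, the existence question for the original axioms has remained open.

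Canonical measures on metric spaces have also been sought for other reasons. Leinster, Meckes and Roff~\cite{lm,lr} study measures of maximum diversity. Ishiki~\cite[Theorem 5.9]{ishiki} proves a qualitative existence theorem for invariant measures that vary continuously with the space. In information theory, K\"orner's graph entropy~\cite{korner} measures a source whose symbols can be confused. It was extended to convex corners by Csisz\'ar et al.~\cite{cklms} and to the Lov\'asz number by Marton~\cite{marton}; see~\cite{vrana} for an axiomatic account.

Our approach comes from the work of Culbertson, Guralnik, Hansen and Stiller~\cite{cghs} on overlapping clustering, which builds on Carlsson and M\'emoli~\cite{cm}. They keep similarity as a non-transitive relation, let its maximal linked sets overlap, and require consistency under all non-expansive maps, including those that collapse points. Comparison with a small test space then traps every method between maximal linkage and single linkage. Merging a clone into its original is such a collapse, up to a small change of scale, which suggests imposing the same constraints on weights. We obtain a class of entropies, again trapped between the two linkages. We first average such an entropy over scales, and only then maximize it.

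The resulting rule satisfies all five axioms on every metric space (Theorem~\ref{thm:main}) and is computable in polynomial time (Theorem~\ref{thm:time}). It also withstands exponentially many clones (Theorem~\ref{thm:many}), and for separated groups it does so with the best possible exponent (Theorem~\ref{thm:lower}). Apart from standard facts on convex optimization used for the running time, the proofs are self-contained.

\section{Definitions}
Logarithms are natural, and $h(p)=-p\log p-(1-p)\log(1-p)$. For a nonnegative vector $b$ on a finite set, $b(A)$ is its sum over $A$, and $b|_A$ agrees with $b$ on $A$ and vanishes elsewhere. For a probability vector $\mu$, we write $\mu(g)$ for the mean of a function $g$ and $f_*\mu$ for the image of $\mu$ under a map $f$.

\begin{definition}[\cite{bw}]\label{def:axioms}
Let $(E,d)$ be a metric space and $\alpha>0$. A {\em weighting function} assigns to each finite non-empty $X\subseteq E$ a probability vector $w_X$ on $X$. It is {\em clone-robust at scale $\alpha$} if the following hold.
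\begin{enumerate}
\item[(1)] {\em Positivity.} $w_X(x)>0$ for all $x\in X$.
\item[(2)] {\em Symmetry.} $w_X$ is invariant under every isometry of $X$ onto itself.
\item[(3)] {\em Fairness.} For each $\varepsilon>0$ there is $\delta>0$ such that $|w_X(x)-w_X(y)|\le\varepsilon$ for every $X$ and all $x,y\in X$ with $d(x,y)\le\delta$.
\item[(4)] {\em Continuity.} For each $\varepsilon>0$ and $n$ there is $\delta>0$ such that, whenever a bijection $f\colon Y\to X$ of $n$-point sets moves no point by more than $\delta$, we have $|w_Y(y)-w_X(f(y))|\le\varepsilon$ for all $y\in Y$.
\item[(5)] {\em Locality.} For each $\varepsilon>0$ there is $\delta>0$ such that $|w_{X\cup\{x'\}}(z)-w_X(z)|\le\varepsilon$ for every $X$, all $x,z\in X$ with $d(x,z)\ge\alpha$, and all $x'\in E\setminus X$ with $d(x,x')\le\delta$.\qed
\end{enumerate}
\end{definition}

In~\cite{bw}, condition (4) is required only of bijections of least displacement. The difficulty lies in the order of quantifiers in (3) and (5), where $\delta$ is chosen before $X$.

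By a {\em graph} $G=(V,\sim)$ we mean a finite non-empty set with a reflexive symmetric relation. A subset is {\em linked} if every two of its points are related. Two subsets are {\em unrelated} if no point of one is related to a point of the other; in particular they are disjoint. The {\em threshold graph} $G_r(X)$ has $x\sim y$ when $d(x,y)\le r$. In the language of~\cite{cghs}, its maximal linked sets are the maximal-linkage clusters, and its connected components are the single-linkage clusters.

\begin{remark}\label{rem:average}
Consider the following rule, of the kind studied in~\cite{bww}. Give equal mass to the maximal linked sets of $G_r(X)$, distribute each share within its set, and average over $r\in[0,1]$. On the real line take $\delta=1/(2m)$ and
\[
X=\{0\}\cup\{\tfrac12,\tfrac12+\delta,\dots,1\}\cup\{3\}.
\]
For $\frac12+\delta<r<1$ there are three maximal linked sets, and after adding the clone $-\delta$ there are four. Adding a point never lowers their number. So the weight of the point $3$ falls by at least $(\frac12-\delta)/12$, however small $\delta$ is, and (5) fails for $\alpha=1$. The same example defeats equal weighting of twin classes, whose number rises from four to six.
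\end{remark}

We need morphisms that can split a point into clones as well as merge clones into a point.

\begin{definition}
A {\em consistent plan} from $G=(V,\sim)$ to $G'=(V',\sim)$ is a nonnegative function $\pi$ on $V\times V'$ such that
\[
\pi(x,x')>0,\quad \pi(y,y')>0,\quad x\sim y\qquad\Longrightarrow\qquad x'\sim y'.
\]
Its marginals on $V$ and $V'$ are denoted by $\pi_1$ and $\pi_2$.\qed
\end{definition}

For instance, if $f\colon X\to Y$ is non-expansive, every $\pi$ supported on the pairs $(x,f(x))$ is consistent from $G_r(X)$ to $G_r(Y)$. Figure~\ref{fig:table} collects the estimates that we will derive from consistency.

\begin{figure}[h]
\centering
\begin{tabular}{lll}
{\bf Change to the data} & {\bf Quantity affected} & {\bf Bound}\\
Add one $\delta$-clone & Weight of a distant point & $6\,h(\delta/\alpha)^{1/3}$\\
Move all points by $\delta$ & Weight of any subset & $8(\delta\log^2n/\alpha)^{1/3}$\\
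Add many $\delta$-clones & Weight of a distant subset & $8(\delta\log^2n/\alpha)^{1/3}$\\
Add many $\delta$-clones & Odds of separated groups & factor $n^{2\delta/\alpha}$\\
\end{tabular}
\caption{Guarantees for the rule of Definition~\ref{def:rule}. Here $\delta<\alpha/3$, and $n$ is the number of points after the change.}\label{fig:table}
\end{figure}

\section{Flat Entropy}
This section works with one graph, that is, at one scale. The scales are combined in the next section.

\subsection{Packing functors}
We first specify which mass distributions count as placing at most one unit in each region of mutually similar points.

\begin{definition}\label{def:packing}
A {\em packing functor} assigns to each graph $G=(V,\sim)$ a compact convex set $\pk(G)\subseteq\R_{\ge0}^V$, closed under decreasing coordinates, such that:
\begin{enumerate}
\item[(P1)] If $V$ is a single point, then $\pk(G)=[0,1]$.
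\item[(P2)] If $\pi$ is a consistent plan from $G$ to $G'$ and $\pi_2\in\pk(G')$, then $\pi_1\in\pk(G)$.
\item[(P3)] If $b,b'\in\pk(G)$ have unrelated supports, then $b+b'\in\pk(G)$.\qed
\end{enumerate}
\end{definition}

Let $\ml(G)$ consist of the vectors $b\ge0$ with $b(C)\le1$ for every maximal linked set $C$. Let $\slc(G)$ consist of those with $b(C)\le1$ for every component $C$. The next statement is the counterpart of the principal theorem of~\cite{cghs}, with a single point as the test space.

\begin{theorem}\label{thm:sandwich}
Every packing functor satisfies $\slc(G)\subseteq\pk(G)\subseteq\ml(G)$.
\end{theorem}
\begin{proof}
Let $b\in\slc(G)$ and let $C$ be a component. The plan sending $b|_C$ to a single point is consistent, so $b|_C\in\pk(G)$ by (P1) and (P2). Summing over components with (P3) gives $b\in\pk(G)$.

Now let $b\in\pk(G)$ and let $C$ be linked. The plan from a single point to $G$ with second marginal $b|_C$ is consistent. Hence $b(C)\le1$, again by (P1) and (P2).
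\end{proof}

Overlaps cannot be avoided here. On the path $x\sim y\sim z$, both $b(x)+b(y)\le1$ and $b(y)+b(z)\le1$ are forced, yet (P3) admits the vector $(1,0,1)$. In particular, chaining prevents $\slc$ from being a packing functor.

The upper bound $\ml$ does qualify, but it can have exponentially many constraints. For computation we use the theta body~\cite{lovasz,gls}. Define $\thb(G)$ to be the set of $b\ge0$ such that
\[
\sum_x b(x)Q_x\preceq I
\]
for every family of orthogonal projections $Q_x$ on a Euclidean space with $Q_xQ_y=0$ whenever $x\not\sim y$. To test the inequality on a vector $c$, one may replace $Q_x$ by the projection onto the span of $Q_xc$. This is therefore the usual body defined by orthonormal representations.

\begin{theorem}
Both $\ml$ and $\thb$ are packing functors.
\end{theorem}
\begin{proof}
Both are closed convex subsets of the unit cube, are closed under decreasing coordinates, and satisfy (P1). Let $\pi$ be a consistent plan from $G$ to $G'$, and call $x$ and $x'$ {\em partners} if $\pi(x,x')>0$.

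The partners of the points of a linked set $C$ form a linked set $C'$, and $\pi_1(C)\le\pi_2(C')$. This gives (P2) for $\ml$. A linked set meets at most one of two unrelated sets, which gives (P3).

For $\thb$, take an admissible family $(Q_x)$ for $G$. Let $Q'_{x'}$ project onto the sum of the ranges of $Q_x$ over the partners $x$ of $x'$. If $x'\not\sim y'$, their sets of partners are unrelated, so $Q'_{x'}Q'_{y'}=0$. If $\pi_2\in\thb(G')$, then
\[
\sum_x\pi_1(x)Q_x=\sum_{x,x'}\pi(x,x')Q_x\preceq\sum_{x'}\pi_2(x')Q'_{x'}\preceq I,
\]
which proves (P2). In (P3), the operators $\sum b(x)Q_x$ and $\sum b'(x)Q_x$ are each at most $I$ and have orthogonal ranges, so their sum is at most $I$.
\end{proof}

\subsection{The entropy of a packing functor}
Fix a packing functor $\pk$ for the rest of the paper.

\begin{definition}
For a probability vector $\mu$ on a graph $G$, put
\[
J(\mu,b)=\sum_{x:\,\mu(x)>0}\mu(x)\log\frac{b(x)}{\mu(x)},\qquad H(G,\mu)=\max_{b\in\pk(G)}J(\mu,b).
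\]
We write $H(\mu)$ when $G$ is understood.\qed
\end{definition}

The function $J$ is minus a relative entropy, so it is jointly concave and upper semicontinuous. Hence $H(G,\cdot)$ is concave and upper semicontinuous. By Theorem~\ref{thm:sandwich}, $\pk(G)$ contains $\mu$ and lies in the unit cube, so
\begin{equation}\label{eq:range}
0\le H(G,\mu)\le\log|V|.
\end{equation}
If no two distinct points are related, then $\pk(G)$ is the whole cube and $H$ is Shannon entropy.

By the duality in~\cite{cklms}, $\ml$ and $\thb$ give the entropies of K\"orner and Marton for the complementary graph. For these, (a) and (b) below are familiar in substance. Part (c) is an entropic version of the exchange of nets used to construct Haar measure from the marriage theorem~\cite[Chapter 1]{ms}.

\begin{theorem}\label{thm:entropy}
The entropy has the following properties.
\begin{enumerate}
\item[(a)] If $\pi$ is a consistent plan of total mass $1$ from $G$ to $G'$, then $H(G',\pi_2)\le H(G,\pi_1)$.
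\item[(b)] If $\mu=p\mu_1+(1-p)\mu_2$, then
\[
0\le H(\mu)-pH(\mu_1)-(1-p)H(\mu_2)\le h(p),
\]
with equality on the right if $\mu_1$ and $\mu_2$ have unrelated supports.
\item[(c)] If $A$ and $B$ are unrelated and $\mu(A)+\nu(B)=1+\varepsilon$ with $\varepsilon\ge0$, then
\[
H\Big(\frac{\mu+\nu}2\Big)\ge\frac{H(\mu)+H(\nu)}2+\frac{\varepsilon^2}2.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $b'$ be optimal for $\pi_2$. On the support of $\pi$ put $\tilde\pi(x,x')=\pi(x,x')b'(x')/\pi_2(x')$, and put $\tilde\pi=0$ elsewhere. This plan is consistent and $\tilde\pi_2\le b'$, so $b=\tilde\pi_1$ lies in $\pk(G)$. The ratio $b(x)/\pi_1(x)$ is the conditional mean under $\pi$ of $b'(x')/\pi_2(x')$ given $x$. Jensen's inequality yields $J(\pi_1,b)\ge J(\pi_2,b')$.

(b) The left inequality is concavity. Write $p_1=p$ and $p_2=1-p$, and let $b$ be optimal for $\mu$. Since $\mu\ge p_i\mu_i$,
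\[
J(\mu,b)\le\sum_i p_i\sum_x\mu_i(x)\log\frac{b(x)}{p_i\mu_i(x)}\le\sum_i p_iH(\mu_i)+h(p).
\]
If the supports are unrelated, choose $b_i$ optimal for $\mu_i$ and vanishing off its support. Then $b_1+b_2\in\pk(G)$ attains the bound.

(c) Let $b$ and $b'$ be optimal for $\mu$ and $\nu$. By (P3) and convexity,
\[
b''=(1-\varepsilon)\frac{b+b'}2+\varepsilon\,(b|_A+b'|_B)\in\pk(G).
\]
Let $\tilde b$ equal $(1+\varepsilon)b$ on $A$ and $(1-\varepsilon)b$ elsewhere, and define $\tilde b'$ from $b'$ and $B$ in the same way. Then $b''=(\tilde b+\tilde b')/2$, so
\begin{align*}
H\Big(\frac{\mu+\nu}2\Big)&\ge\frac{J(\mu,\tilde b)+J(\nu,\tilde b')}2\\
&=\frac{H(\mu)+H(\nu)}2+\frac{1+\varepsilon}2\log(1+\varepsilon)+\frac{1-\varepsilon}2\log(1-\varepsilon).
\end{align*}
The sum of the last two terms vanishes at $\varepsilon=0$ together with its derivative, and its second derivative is $1/(1-\varepsilon^2)\ge1$. It is therefore at least $\varepsilon^2/2$.
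\end{proof}

Call a map $f$ between graphs {\em faithful on $S$} if $x\sim y\Leftrightarrow f(x)\sim f(y)$ for all $x,y\in S$. Applying (a) in both directions shows that $H(f_*\mu)=H(\mu)$ whenever $f$ is faithful on the support of $\mu$. Thus the entropy is unchanged by merging twins or by adding points of mass zero.

\section{Hierarchical Weighting}
We now use the whole nested family of threshold graphs. Dividing the metric by $\alpha$ reduces everything to the case $\alpha=1$. We assume this in all definitions and proofs, and restore $\alpha$ in the statements from Theorem~\ref{thm:main} onward.

\subsection{The rule}
For a finite non-empty $X\subseteq E$ and a probability vector $\nu$ on $X$, put
\[
\Phi_X(\nu)=\int_0^1H(G_r(X),\nu)\,dr,\qquad\Phi_X^*=\max_\nu\Phi_X(\nu).
\]
Only finitely many graphs occur, so $\Phi_X$ is upper semicontinuous and the maximum exists. We call $\Phi_X^*-\Phi_X(\nu)$ the {\em deficit} of $\nu$. For $A\subseteq X$, let $A^t$ be the set of points of $X$ within distance $t$ of $A$.

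\begin{theorem}\label{thm:stable}
The function $\Phi_X$ has a unique maximizer $\mu_X$, and $\mu_X$ has full support. If $\nu$ has deficit at most $\gamma$, then
\begin{equation}\label{eq:prokhorov}
\nu(A)\le\mu_X(A^t)+\sqrt{\gamma/t}\qquad(A\subseteq X,\ 0<t\le1).
\end{equation}
Consequently, if $g\colon X\to[0,1]$ is $L$-Lipschitz with $L\ge1$, then
\begin{equation}\label{eq:lip}
|\nu(g)-\mu_X(g)|\le2(L\gamma)^{1/3}.
\end{equation}
\end{theorem}
\begin{proof}
Let $\lambda$ be the minimum of $1$ and the non-zero distances in $X$. For $r<\lambda$ the integrand is Shannon entropy, so $\Phi_X$ is strictly concave and the maximizer is unique. If $\mu_X(x)=0$, mix $\mu_X$ with a fraction $p$ of the point mass at $x$. By Theorem~\ref{thm:entropy}(b), the new value is at least $(1-p)\Phi_X^*+\lambda h(p)$. This exceeds $\Phi_X^*$ for small $p$, a contradiction.

Suppose that $\varepsilon=\nu(A)-\mu_X(A^t)$ is positive. For every $r\le t$, the sets $A$ and $B=X\setminus A^t$ are unrelated in $G_r(X)$, and $\nu(A)+\mu_X(B)=1+\varepsilon$. Use Theorem~\ref{thm:entropy}(c) for these $r$ and concavity for the others:
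\[
\Phi_X^*\ge\Phi_X\Big(\frac{\nu+\mu_X}2\Big)\ge\Phi_X^*-\frac\gamma2+\frac{t\varepsilon^2}2.
\]
This proves \eqref{eq:prokhorov}.

Apply \eqref{eq:prokhorov} to $A=\{g>s\}$, for which $A^t\subseteq\{g>s-Lt\}$, and integrate over $s\in[0,1]$. The result is $\nu(g)\le\mu_X(g)+Lt+\sqrt{\gamma/t}$, and the same holds for $1-g$. If $0<L\gamma<1$, the choice $t=(\gamma/L^2)^{1/3}\le1$ gives \eqref{eq:lip}. In the other cases \eqref{eq:lip} is trivial.
\end{proof}

To make nearby points receive nearly equal weights, we smooth $\mu_X$ by the local voting of~\cite{bw}: each location divides its vote equally among the data points near it. The voters are distributed according to $\mu_X$, which takes the place of Lebesgue measure.

\begin{definition}\label{def:rule}
Let $B_X(u,s)=\{y\in X:d(u,y)\le s\}$. For $u\in X$ and $A\subseteq X$, put
\[
K_X(u,A)=3\int_0^{1/3}\frac{|A\cap B_X(u,s)|}{|B_X(u,s)|}\,ds,\qquad w_X(A)=\sum_{u\in X}\mu_X(u)K_X(u,A).
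\]
We call $w$ the {\em weighting function generated by $\pk$}.\qed
\end{definition}

Each $K_X(u,\cdot)$ is a probability measure, and hence so is $w_X$.

\begin{theorem}\label{thm:kernel}
Let $|X|\le n$, where $n\ge2$.
\begin{enumerate}
\item[(a)] $K_X(u,\{z\})$ is $3$-Lipschitz in $z$ and $6$-Lipschitz in $u$.
\item[(b)] For each $A\subseteq X$, $K_X(u,A)$ is $(11\log n)$-Lipschitz in $u$.
\item[(c)] If a bijection $f\colon Y\to X$ moves points by at most $\delta$, then
\[
|K_Y(u,f^{-1}A)-K_X(f(u),A)|\le22\,\delta\log n.
\]
\item[(d)] Let $A\subseteq X\subseteq Y$, and let $f\colon Y\to X$ fix $X$ pointwise. Suppose that, for each $y\in Y\setminus X$, both $y$ and $f(y)$ are farther than $2/3$ from $A$. Then $K_Y(u,A)=K_X(f(u),A)$ for all $u\in Y$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The integrand for $A=\{z\}$ is $1/|B_X(u,s)|\le1$ when $s\ge d(u,z)$, and zero otherwise. This gives the first claim. Let $t=d(u,u')$. If $s\ge d(u,z)+2t$, then $z\in B_X(u',s-t)\subseteq B_X(u,s)$, so the integrand for $u'$ at $s-t$ is at least that for $u$ at $s$. The smaller values of $s$ contribute at most $6t$ to $K_X(u,\{z\})$. Thus $K_X(u',\{z\})\ge K_X(u,\{z\})-6t$, and we may exchange $u$ and $u'$.

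(b), (c) Let $(B_s)$ and $(B'_s)$ be increasing families of non-empty subsets of $X$, with $B_s\subseteq B'_{s+t}$ and $B'_s\subseteq B_{s+t}$ for all $s\ge0$. Let $a(s)$ and $a'(s)$ be the fractions of $B_s$ and $B'_s$ that lie in $A$. Then
\[
|a(s)-a'(s+t)|\le1-\frac{|B_s|}{|B'_{s+t}|}\le\log|B_{s+2t}|-\log|B_s|.
\]
The integral of the right side over $[0,1/3]$ telescopes to at most $2t\log n$. The integrals of $a'(s+t)$ and $a'(s)$ differ by at most $t$. Hence
\[
3\,\Big|\int_0^{1/3}(a-a')\,ds\Big|\le3t(1+2\log n)\le11\,t\log n.
\]
For (b), take the balls about $u$ and $u'$, with $t=d(u,u')$. For (c), take $B_X(f(u),s)$ and $f(B_Y(u,s))$, with $t=2\delta$.

(d) If $u$ is within $1/3$ of $A$, then $B_Y(u,1/3)\subseteq X$ and the integrands agree. Otherwise both sides vanish.
\end{proof}

\subsection{The five axioms}
It remains to bound the deficit caused by a change in the data. Part (b) of the next theorem is the source of the uniformity in the size of the set. It replaces the number of points that distinguish a clone from its original by their mass, which is small at most radii.

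\begin{theorem}\label{thm:deficit}
Let $X$ and $Y$ be finite non-empty subsets of $E$.
\begin{enumerate}
\item[(a)] Let $f\colon Y\to X$ be a surjection moving points by at most $\delta$, and let $n=|Y|$. Then $|\Phi_Y^*-\Phi_X^*|\le2\delta\log n$, and $f_*\mu_Y$ has deficit at most $4\delta\log n$.
\item[(b)] Let $Y=X\cup\{x'\}$, where $x'\notin X$ and $d(x,x')\le\delta\le1/2$ for some $x\in X$. Let $f$ fix $X$ and send $x'$ to $x$. Then $f_*\mu_Y$ has deficit at most $3h(\delta)$.
\end{enumerate}
\end{theorem}
\begin{proof}
In each case we find $\eta$ such that
\begin{equation}\label{eq:eta}
|\Phi_Y(\nu)-\Phi_X(f_*\nu)|\le\eta\qquad\text{for every probability vector $\nu$ on $Y$.}
\end{equation}
Since $f_*$ is onto, this implies that $|\Phi_Y^*-\Phi_X^*|\le\eta$ and that $f_*\mu_Y$ has deficit at most $2\eta$.

(a) Distances change under $f$ by at most $2\delta$. The plan with mass $\nu(y)$ at $(y,f(y))$ is therefore consistent from $G_r(Y)$ to $G_{r+2\delta}(X)$, and its transpose is consistent from $G_r(X)$ to $G_{r+2\delta}(Y)$. By Theorem~\ref{thm:entropy}(a),
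\begin{align*}
H(G_{r+2\delta}(X),f_*\nu)&\le H(G_r(Y),\nu),\\
H(G_{r+2\delta}(Y),\nu)&\le H(G_r(X),f_*\nu).
\end{align*}
Integrate, using \eqref{eq:range} for the radii below $2\delta$. This gives \eqref{eq:eta} with $\eta=2\delta\log n$.

(b) Fix $r$, and suppose that $f\colon G_r(Y)\to G_r(X)$ is faithful on a set $S$ and also on $Y\setminus S$. Write $\nu$ as the mixture of its conditional distributions on these two sets. The map $f$ preserves the entropy of each of them. By Theorem~\ref{thm:entropy}(b), the entropies of $\nu$ and $f_*\nu$ then lie in a common interval of length $h(\nu(S))$, so
\[
|H(G_r(Y),\nu)-H(G_r(X),f_*\nu)|\le h(\nu(S)).
\]
For $r<\delta$ take $S=\{x'\}$, which gives the bound $\log2$. For $r\ge\delta$ let $S=S_r$ be the set of points related to exactly one of $x$ and $x'$. It contains neither $x$ nor $x'$, so $f$ is faithful on it. On its complement $x$ and $x'$ have the same neighbors, so $f$ is faithful there too.

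A point $y$ belongs to $S_r$ only for $r$ between $d(y,x)$ and $d(y,x')$, an interval of length at most $\delta$. Put $p(r)=\nu(S_r)$ for $r\ge\delta$, and $p(r)=0$ for $r<\delta$. Then $\int_0^1p\le\delta$. As $h$ is concave and increases on $[0,1/2]$, we get $\int_0^1h(p(r))\,dr\le h(\delta)$. Concavity also gives $h(\delta)\ge2\delta\log2$. So \eqref{eq:eta} holds with $\eta=\delta\log2+h(\delta)\le\frac32h(\delta)$.
\end{proof}

\begin{theorem}\label{thm:main}
For every metric space $E$ and every $\alpha>0$, the weighting function generated by any packing functor is clone-robust at scale $\alpha$. The vector $w_X$ depends only on the distances within $X$, and the following bounds hold.
\begin{enumerate}
\item[(a)] $|w_X(x)-w_X(y)|\le3\,d(x,y)/\alpha$ for all $x,y\in X$.
\item[(b)] If a bijection $f\colon Y\to X$ of $n$-point sets moves points by at most $\delta$, then $|w_Y(f^{-1}A)-w_X(A)|\le8(\delta\log^2n/\alpha)^{1/3}$ for all $A\subseteq X$.
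\item[(c)] If $x,z\in X$, $d(x,z)\ge\alpha$, and $x'\notin X$ satisfies $d(x,x')\le\delta<\alpha/3$, then
\[
|w_{X\cup\{x'\}}(z)-w_X(z)|\le6\,h(\delta/\alpha)^{1/3}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Positivity holds because $w_X(z)\ge\mu_X(z)K_X(z,\{z\})>0$. An isometry is faithful at every radius, so it preserves $\Phi$ and hence the unique maximizer. It also preserves $K$. This proves symmetry. The remaining three axioms follow from (a), (b) and (c).

Part (a) is immediate from Theorem~\ref{thm:kernel}(a).

For (b), put $\theta=\delta\log^2n$. We may assume that $n\ge2$ and $\theta^{1/3}\le1/8$. Let $g=K_X(\cdot,A)$. By Theorem~\ref{thm:kernel}(c),
\[
|w_Y(f^{-1}A)-(f_*\mu_Y)(g)|\le22\,\delta\log n\le32\,\theta\le\tfrac12\theta^{1/3}.
\]
By Theorems~\ref{thm:kernel}(b) and~\ref{thm:deficit}(a), we can apply \eqref{eq:lip} with $L=11\log n$ and $\gamma=4\delta\log n$. Since $\mu_X(g)=w_X(A)$, this gives
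\begin{equation}\label{eq:44}
|(f_*\mu_Y)(g)-w_X(A)|\le2(44\,\theta)^{1/3}\le7.1\,\theta^{1/3}.
\end{equation}
Adding the two bounds proves (b).

For (c), take $Y$ and $f$ as in Theorem~\ref{thm:deficit}(b), and let $g=K_X(\cdot,\{z\})$. Both $x$ and $x'$ are farther than $2/3$ from $z$, so Theorem~\ref{thm:kernel}(d) gives $w_Y(z)=(f_*\mu_Y)(g)$. Now \eqref{eq:lip} applies with $L=6$ and $\gamma=3h(\delta)$, and $2\cdot18^{1/3}<6$.
\end{proof}

\subsection{Many clones}
The locality axiom concerns one clone, but a contributor who wishes to bias a benchmark can submit many. Call $Y$ a {\em $\delta$-flooding} of $X$ if $Y$ is finite, $X\subseteq Y$, and every point of $Y$ is within $\delta$ of $X$. Suppose that $\delta<\alpha$ and that $Y$ is divided into non-empty groups $Y_1$ and $Y_2$ at distance at least $\alpha$ from each other. Both groups then meet $X$. For $S=X$ or $S=Y$, we define the {\em odds}
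\[
o(S)=w_S(S\cap Y_1)\big/w_S(S\cap Y_2).
\]

\begin{theorem}\label{thm:many}
Let $Y$ be a $\delta$-flooding of $X$, with $\delta<\alpha/3$ and $n=|Y|$.
\begin{enumerate}
\item[(a)] If $A\subseteq X$ is at distance at least $\alpha$ from $Y\setminus X$, then
\[
|w_Y(A)-w_X(A)|\le8(\delta\log^2n/\alpha)^{1/3}.
\]
\item[(b)] If $Y$ is divided into two groups at distance at least $\alpha$, then
\[
n^{-2\delta/\alpha}\le o(Y)/o(X)\le n^{2\delta/\alpha}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume $n\ge2$. Let $f$ send each point of $Y$ to a nearest point of $X$. In (a), Theorem~\ref{thm:kernel}(d) gives $w_Y(A)=(f_*\mu_Y)(K_X(\cdot,A))$. The derivation of \eqref{eq:44} needs only that $f$ is a surjection moving points by at most $\delta$, so (a) follows.

In (b), the groups are unrelated for all $r<1$. For probability vectors $\nu_i$ on $Y_i$, Theorem~\ref{thm:entropy}(b) gives
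\[
\Phi_Y(p\nu_1+(1-p)\nu_2)=h(p)+p\,\Phi_{Y_1}(\nu_1)+(1-p)\Phi_{Y_2}(\nu_2).
\]
At the maximum, $\log\frac p{1-p}=\Phi^*_{Y_1}-\Phi^*_{Y_2}$. Smoothing moves no mass between the groups, so $\log o(Y)=\Phi^*_{Y_1}-\Phi^*_{Y_2}$. The same formula holds for $X$, with $X_i=X\cap Y_i$. Finally,
\[
0\le\Phi^*_{Y_i}-\Phi^*_{X_i}\le2\delta\log n\qquad(i=1,2).
\]
The left inequality holds because the inclusion of $X_i$ is faithful at every radius. The right one is Theorem~\ref{thm:deficit}(a), since $f$ maps $Y_i$ onto $X_i$. Subtracting the case $i=2$ from the case $i=1$ proves (b).
\end{proof}

Doubling the odds thus takes at least $2^{\alpha/(2\delta)}$ points. One might hope to remove the dependence on $n$ altogether, as we did for a single clone. Symmetry alone forbids this, and it determines the exponent.

\begin{theorem}\label{thm:lower}
Let $m\ge4$ and $q\ge2$ be integers, and put $n=2(q+1)q^{m-1}$.
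\begin{enumerate}
\item[(a)] For every symmetric weighting function on $\ell_\infty$ and $\delta=\alpha/(2m)$, some $\delta$-flooding with $n$ points changes the odds between two groups at distance at least $\alpha$ by a factor of at least $(n/3)^{2\delta/\alpha}$.
\item[(b)] On $\ell_2$ the same holds with $\delta=\sqrt{3/2}\,\alpha/m$ and the factor $(n/3)^{\sqrt{2/3}\,\delta/\alpha}$.
\end{enumerate}
\end{theorem}
\begin{proof}
In both parts the stated factor equals $(n/3)^{1/m}$. Since $n\le3q^m$, it suffices to obtain the factor $q$.

(a) Take the complete $q$-ary tree of depth $m$ with edges of length $\delta$. Let $T$ be its set of leaves and $T'$ the set of their parents, with the path metric. Each of these two sets is within $\delta$ of the other, and $T\cup T'$ has diameter $1$. The isometries of $T'$ act transitively on it. Moreover, $T$ consists of $q$ isometric copies of $T'$, one below each child of the root, and all distances between different copies equal $1$.

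Let $Y$ consist of two copies $Y_i=T_i\cup T_i'$ of $T\cup T'$, with all distances between $Y_1$ and $Y_2$ equal to $1$. This is a metric space with $n$ points, so it embeds isometrically in $\ell_\infty$. It is a $\delta$-flooding of each of
\[
X=T_1\cup T_2',\qquad X'=T_1'\cup T_2.
\]
Each of $X$ and $X'$ consists of $q+1$ equidistant copies of $T'$, so its isometry group is transitive and its weights are uniform. Thus $o(X)=q$ and $o(X')=1/q$. Whatever the value of $o(Y)\in[0,\infty]$, it differs from one of these by a factor of at least $q$.

(b) Identify the nodes of the tree with words, and give each non-empty word $v$ its own orthonormal basis vector $e_v$. With $c^2=3/(2m^3)$, place a word $u$ of length $l\in\{m-1,m\}$ at
\[
c\sum_{j=1}^l(l+1-j)\,e_{u_1\dots u_j}.
\]
A leaf is then at distance $c\sqrt m=\delta$ from its parent. Build $Y_1$ and $Y_2$ in this way on disjoint sets of coordinates, and translate $Y_2$ by $cm$ along one further coordinate.

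Put $s_l=\sum_{j\le l}j^2$. Squared distances between the groups are at least $c^2(2s_{m-1}+m^2)=c^2(2m^3+m)/3\ge1$. Again $T'$ has a transitive isometry group, and $T$ consists of $q$ isometric copies of $T'$, now at squared distance $2c^2s_m$ from one another. All squared distances between $T_1$ and $T_2'$, or between $T_1'$ and $T_2$, equal $c^2(s_m+s_{m-1}+m^2)=2c^2s_m$ as well. So $X$ and $X'$ have transitive isometry groups, and we conclude as in (a).
\end{proof}

In this example $|X|=n/2$, so a dependence on the size of the original set is unavoidable. The dependence on the number of clones can be removed by capping the entropy. Let $\psi(a)=a/(1+a)$, and let $\mu^\psi_X$ maximize
\[
\Psi_X(\nu)=\int_0^1\psi\big(H(G_r(X),\nu)\big)\,dr.
\]
The maximizer exists and is unique as before, because $\psi$ is continuous, concave and strictly increasing. In the next statement, $g$ can be read as the score of a model as a function of the task.

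\begin{theorem}\label{thm:capped}
Let $f\colon Y\to X$ be a surjection of finite sets moving points by at most $\delta$. Let $g\colon E\to[0,1]$ be $(L/\alpha)$-Lipschitz with $L\ge1$. Whatever the size of $Y$,
\[
|\mu_Y^\psi(g)-\mu_X^\psi(g)|\le\frac{L\delta}\alpha+2\Big(\frac{4L\delta}\alpha\,(1+\log|X|)^2\Big)^{1/3}.
\]
\end{theorem}
\begin{proof}
Since $\psi$ is increasing with values in $[0,1]$, the two inequalities in the proof of Theorem~\ref{thm:deficit}(a) give $|\Psi_Y(\nu)-\Psi_X(f_*\nu)|\le2\delta$ for all $\nu$. So $f_*\mu_Y^\psi$ has deficit at most $4\delta$ for $\Psi_X$.

On $[0,\log|X|]$ the function $\psi$ is concave, with slope at least $\kappa=(1+\log|X|)^{-2}$. Hence Theorem~\ref{thm:entropy}(c) holds on $X$ for $\psi\circ H$, with $\kappa\varepsilon^2/2$ in place of $\varepsilon^2/2$. The proof of Theorem~\ref{thm:stable} then gives \eqref{eq:lip} for $\Psi_X$, with $\gamma/\kappa$ in place of $\gamma$. Apply this with $\gamma=4\delta$, and use $|g-g\circ f|\le L\delta$ on $Y$.
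\end{proof}

\subsection{Computation}
We use two results of Gr\"otschel, Lov\'asz and Schrijver~\cite[Chapter 4 and \S9.3]{gls}. First, weak separation for $\thb(G)$ takes polynomial time. Second, given weak separation for a convex body, the ellipsoid method maximizes a concave function with computable values and gradients over that body, to within $\gamma$. Its running time is polynomial in the dimension, in $\log(1/\gamma)$, and in the bit lengths of the Lipschitz constant and of the inner and outer radii of the body.

\begin{theorem}\label{thm:time}
Let $\pk=\thb$. Given rational distances on $X$ and rational $\alpha,\varepsilon>0$, one can compute $w_X$ to within total variation $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.
\end{theorem}
\begin{proof}
Let $n=|X|$. At most $\binom n2+1$ threshold graphs $G_j$ occur for $r\in[0,1]$, on intervals of rational lengths $\lambda_j$. So $\mu_X$ is the first component of any maximizer of the concave function
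\[
\sum_j\lambda_jJ(\nu,b_j),\qquad\nu\text{ a probability vector},\quad b_j\in\thb(G_j).
\]
The point at which $\nu$ and all $b_j$ equal the uniform probability vector is feasible and has value $0$. Mixing with this point shows that requiring all coordinates to be at least $\tau/n$ lowers the maximum by at most $\tau\log n$. For $\tau\le1/4$ the restricted region contains a ball of inverse polynomial radius in its affine hull, because $\thb(G_j)$ contains every nonnegative vector of sum at most $1$. On this region the gradient is polynomially bounded in $n/\tau$. Taking $\tau=\gamma/(4n)$ for $\gamma\le1$, we can therefore find $\nu$ of deficit at most $\gamma$ in time polynomial in the input length and $\log(1/\gamma)$.

Let $t$ be half the minimum of $1$ and the non-zero distances, so that $A^t=A$ for all $A\subseteq X$. With $\gamma=t\varepsilon^2$, inequality \eqref{eq:prokhorov} shows that $\nu$ is within total variation $\varepsilon$ of $\mu_X$. The kernel $K_X$ is rational and can be computed exactly, and applying it does not increase total variation.
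\end{proof}

Two quantitative questions remain. We do not claim that the exponent $1/3$ in Theorem~\ref{thm:main} is optimal; for fixed $n$ and very small $\delta$, an estimate of order $n\delta$ is smaller than ours. We also do not know whether a single rule can combine the locality axiom, which is uniform in $X$, with the independence from the number of clones in Theorem~\ref{thm:capped}.

\end{document}
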